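\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[nosort]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\En}{\mathbb{E}_{\eta}\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\te}{\widetilde{\eta}}
\newcommand{\Pp}[1]{P^{\perp}_{#1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Randomized Kaczmarz on Noisy Linear Systems:\\ The Exact MSE Without Lifting, and Its Size at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much error measurement noise causes in the randomized Kaczmarz algorithm (RKA). For an $m\times n$ system, Wang, Agaskar and Lu expressed the mean squared error (MSE) exactly through powers of a lifted matrix of order $n^2+n$. Their formula does not show how large the error is, and the explicit bounds in the literature can overestimate it by an arbitrary factor. First, we give an exact formula that needs no lifted matrix. It consists of a ridge regression and an $m\times m$ system whose spectrum always lies in $[1/2,1]$. From it we obtain the noise error at every iteration, up to absolute constants, for every matrix, sampling distribution and noise vector. Then we average over white noise. For normalized rows and uniform sampling, an explicit function of the singular values gives the noise error within a factor $2+\min\{k/m,\,m/k,\,1/2\}$ at iteration $k$, and no function of the singular values achieves a uniform factor below $2$. Finally, we show that the MSE at iteration $k$ can be evaluated to accuracy $\epsilon$ in $O(mn^2\log^3(kn/\epsilon))$ operations, whatever the condition number.
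\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $x\in\R^n$ from measurements
\begin{equation}
y=Ax+\eta
\label{eq:model}
\end{equation}
by enforcing one equation at a time. Here $A\in\R^{m\times n}$ has full column rank and rows $a_i^T$, and $\eta$ is noise. Strohmer and Vershynin \cite{sv} drew row $i$ with probability $\norm{a_i}^2/\norm{A}_F^2$ and proved exponential convergence in mean square when $\eta=0$. Needell \cite{needell} treated the noisy case, and Zouzias and Freris \cite{zf} sharpened her result to
\begin{equation}
\E\norm{x^{(k)}-x}^2\le\Big(1-\frac{s_{\min}^2}{\norm{A}_F^2}\Big)^k\norm{x^{(0)}-x}^2+\frac{\norm{\eta}^2}{s_{\min}^2},
\label{eq:zf}
\end{equation}
where $s_{\min}$ is the smallest singular value of $A$.

The work closest to ours is that of Wang, Agaskar and Lu \cite{wal}. Extending their noiseless analysis \cite{awl}, they stacked the first two moments of the error into one vector and wrote the exact MSE through the $k$th power of a matrix of order $n^2+n$. They also averaged this expression over white noise, and found numerically that \eqref{eq:zf} can be too large by orders of magnitude. The only explicit estimate they drew from the formula, however, was \eqref{eq:zf} itself.

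Lifting has since been applied to flat matrices \cite{baiwu} and to higher moments \cite{anderson}, and the worst-case last-iterate rate for consistent systems has been settled \cite{dd}. For noisy systems, \eqref{eq:zf} has remained the reference estimate (see \cite{egw}). Jiao, Jin and Lu \cite{jjl} bounded the low and high frequencies of the error separately, and Bergou \emph{et al.} \cite{bergou} optimized the point from which the error is measured. These are upper bounds. We know of no earlier estimate of the noise error with a matching lower bound on every instance.

In this paper we give such estimates. In Section~\ref{sec:fixed} we stop the algorithm at a geometric time and compute the MSE exactly. This is the generating function of the sequence computed in \cite{wal}, so it contains the same information, but it is a sum of three nonnegative terms governed by a well-conditioned system on the rows of $A$. The same quantities give the noise error at each fixed iteration, up to absolute constants.

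In Section~\ref{sec:noise} we average over white noise. Under the sampling of \cite{sv}, the cross terms in the formula of \cite{wal} turn out to telescope. For normalized rows this gives a closed form in the singular values with a nearly optimal approximation factor. Section~\ref{sec:eval} shows how to evaluate the MSE at a cost polylogarithmic in $k$.

Several of our tools are borrowed. Neu and Rosasco \cite{neu} showed that geometric weighting turns the mean of stochastic gradient iterates into a ridge estimator, and Jolakoski \cite{jol} studied the corresponding covariance for gradient flow with constant additive diffusion. The calibration $\lambda=1/k$ between ridge regression and early stopping is standard \cite{akt}, as is the splitting of a stochastic iterate into a gradient descent iterate and a fluctuation \cite{zou}. Our equation on the rows comes from the usual splitting of a generalized Lyapunov equation \cite{damm}, and is related to the Volterra equations of \cite{varre,paquette}.

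\section{Performance Analysis for Fixed Noise}
\label{sec:fixed}

\subsection{Setting and Notation}

We assume that $n\ge2$ and that no row is zero. The indices $i_k$ are drawn independently with arbitrary probabilities $p_i>0$, and $x^{(k)}$ is the projection of $x^{(k-1)}$ onto $\{u:a_{i_k}^Tu=y_{i_k}\}$. With the notation of Table~\ref{tb:var}, the error $z^{(k)}=x^{(k)}-x$ obeys
\begin{equation}
z^{(k)}=\Pp{i_k}z^{(k-1)}+\te_{i_k}\ta_{i_k}.
\label{eq:z}
\end{equation}
The symbol $\E$ averages over the algorithm, with $\eta$ and $z^{(0)}$ fixed. A scalar added to an operator stands for that multiple of the identity. Since $M\succ0$, $\tr M=1$ and $n\geq2$, we also have $P\succ0$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{l|l||l|l}
Symbol & Definition & Symbol & Definition\\ \hline
$\ta_i$ & $a_i/\norm{a_i}$ & $\te_i$ & $\eta_i/\norm{a_i}$\\
$\Pi_i$ & $\ta_i\ta_i^T$ & $\Pp{i}$ & $I-\Pi_i$\\
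$M$ & $\sum_ip_i\Pi_i$ & $P$ & $I-M$\\
$f$ & $\sum_ip_i\te_i\ta_i$ & $S_k$ & $\sum_{0\le j<k}P^j$\\
$\cQ(X)$ & $\sum_ip_i\Pp{i}X\Pp{i}$ & $\Phi(X)$ & $\sum_ip_i\Pi_iX\Pi_i$\\
$\cL(X)$ & $MX+XM$ & $Y_k$ & $\cQ^k(I)$\\
$d_i(k)$ & $\ta_i^TY_k\ta_i$ & $\cE_k$ & $\E\norm{z^{(k)}}^2$
\end{tabular}
\caption{Notation used throughout.}
\label{tb:var}
\end{table}

The maps $\cQ,\Phi,\cL$ are self-adjoint for $\langle X,X'\rangle=\tr X^TX'$, and $\cQ=1-\cL+\Phi$. Both $\cQ$ and $\Phi$ preserve positive semidefiniteness. Both are averages of orthogonal projections on the space of matrices, so their spectra lie in $[0,1]$. Averaging the inequality $2(\ta_i^TX\ta_i)^2\le\norm{X\ta_i}^2+\norm{X^T\ta_i}^2$ over $i$ gives
\begin{equation}
0\preceq\Phi\preceq\tfrac12\cL .
\label{eq:half}
\end{equation}
In particular, the spectrum of $\cQ$ lies in $[0,1)$.

Let $T_k=\Pp{i_k}\cdots\Pp{i_1}$. Then $Y_k=\E T_k^TT_k$ and $\E T_k=P^k$, so
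\begin{equation}
I=Y_0\succeq Y_1=P\succeq Y_2\succeq\cdots,\qquad Y_k\succeq P^{2k}.
\label{eq:Y}
\end{equation}
We write $z^{(k)}=T_kz^{(0)}+\xi^{(k)}$, where $\xi^{(k)}$ solves \eqref{eq:z} from $\xi^{(0)}=0$. The \emph{noiseless error} and the \emph{noise error} are
\[
\cE_k^0=\E\norm{T_kz^{(0)}}^2,\qquad \nu_k=\E\norm{\xi^{(k)}}^2.
\]
The mean $\E\xi^{(k)}=S_kf$ is the $k$th Landweber (gradient descent) iterate applied to the noise.

\subsection{Exact MSE Analysis Using Geometric Stopping}

For $\lambda\ge0$, define
\begin{equation}
\bar z=(\lambda+M)^{-1}(\lambda z^{(0)}+f),\qquad r_i=\te_i-\ta_i^T\bar z.
\label{eq:ridge}
\end{equation}
These are the error and the normalized residuals of the ridge estimator, which minimizes $\sum_ip_i(y_i-a_i^Tu)^2/\norm{a_i}^2+\lambda\norm{u-x^{(0)}}^2$ over $u$.

The map $\lambda+\cL$ is easy to invert. In an eigenbasis of $M$, with eigenvalues $\mu_j$, one divides entry $(j,l)$ by $\lambda+\mu_j+\mu_l$. Equivalently,
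\begin{equation}
(\lambda+\cL)^{-1}(X)=\int_0^\infty e^{-\lambda t}e^{-tM}Xe^{-tM}\,dt.
\label{eq:lyap}
\end{equation}
Define $\ell\in\R^m$ and $K\in\R^{m\times m}$ by
\begin{equation}
\ell_i=\ta_i^T(\lambda+2M)^{-1}\ta_i,\qquad
K_{ij}=p_j\int_0^\infty e^{-\lambda t}\big(\ta_i^Te^{-tM}\ta_j\big)^2dt .
\label{eq:K}
\end{equation}
The entries of $K$ are nonnegative, and
\[
\sum_jK_{ij}=\ta_i^TM(\lambda+2M)^{-1}\ta_i\le\tfrac12,
\]
with equality when $\lambda=0$. Also $K_{ij}=p_j\langle\Pi_i,(\lambda+\cL)^{-1}\Pi_j\rangle$, so $K$ is self-adjoint and positive semidefinite for the inner product weighted by $p$. Hence the spectrum of $I-K$ lies in $[1/2,1]$, and we may define
\begin{equation}
w=(I-K)^{-1}\ell,\qquad W=(\lambda+\cL)^{-1}\Big(I+\sum_ip_iw_i\Pi_i\Big).
\label{eq:w}
\end{equation}

\begin{proposition}\label{prop:exact}
For every $A$, $p$, $\eta$, $z^{(0)}$ and every $\lambda>0$,
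\begin{equation}
\sum_{k\ge0}\frac{\lambda\,\cE_k}{(1+\lambda)^{k+1}}
=\norm{\bar z}^2+\lambda(\bar z-z^{(0)})^TW(\bar z-z^{(0)})+\sum_ip_iw_ir_i^2 .
\label{eq:exact}
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:lyap}--\eqref{eq:w}, $\ta_i^TW\ta_i=\ell_i+(Kw)_i=w_i$. Thus $(\lambda+\cL)W=I+\Phi W$, which means that, for all $\lambda\ge0$,
\begin{equation}
W=(1+\lambda-\cQ)^{-1}(I)\succeq0,\qquad w_i=\sum_{j\ge0}(1+\lambda)^{-j-1}d_i(j).
\label{eq:resolvent}
\end{equation}
Let $\tau$ be independent of the algorithm, with $\Pr(\tau=k)=\lambda(1+\lambda)^{-k-1}$. The left side of \eqref{eq:exact} is $\E\norm{z^{(\tau)}}^2$. Since $\norm{z^{(k)}}$ grows at most linearly in $k$, every polynomial $\psi$ satisfies
\begin{equation}
(1+\lambda)\E\psi(z^{(\tau)})=\lambda\psi(z^{(0)})+\E\psi(z^{(\tau+1)}).
\label{eq:renew}
\end{equation}
The index $i=i_{\tau+1}$ has law $p$ and is independent of $z^{(\tau)}$. Taking $\psi(z)=z$ gives $(\lambda+M)\E z^{(\tau)}=\lambda z^{(0)}+f$, so $\E z^{(\tau)}=\bar z$.

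Next, \eqref{eq:z} gives $z^{(\tau+1)}-\bar z=\Pp{i}(z^{(\tau)}-\bar z)+r_i\ta_i$. Apply \eqref{eq:renew} to $\psi(z)=(z-\bar z)(z-\bar z)^T$. The cross terms vanish because $z^{(\tau)}-\bar z$ is centered and independent of $i$. The covariance $C$ of $z^{(\tau)}$ therefore satisfies
\[
(1+\lambda-\cQ)C=\lambda(z^{(0)}-\bar z)(z^{(0)}-\bar z)^T+\sum_ip_ir_i^2\Pi_i .
\]
Take the inner product with $W$. By \eqref{eq:resolvent}, the left side becomes $\tr C$. Adding $\norm{\bar z}^2$ proves \eqref{eq:exact}.
\end{IEEEproof}

\subsection{The Error Floor}

At $\lambda=0$, the vector $r$ is the weighted least-squares residual, and $\ell_i=h_i/(2p_i)$, where $h_i=p_i\ta_i^TM^{-1}\ta_i$ are the leverage scores of the weighted system. Moreover, $2K$ is the transition matrix of a reversible Markov chain on the rows. The error floor weights each squared residual by the leverage seen along a short walk of this chain.

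\begin{proposition}\label{prop:floor}
With $r$, $\ell$ and $K$ taken at $\lambda=0$,
\begin{equation}
\lim_{k\to\infty}\cE_k=\norm{M^{-1}f}^2+\sum_ip_iw_ir_i^2,\qquad w=\sum_{j\ge0}K^j\ell,\qquad\sum_ip_iw_i=n.
\label{eq:floor}
\end{equation}
Keeping only the first $J$ terms of the series gives a relative error of at most $n2^{1-J}$, for all $A$, $p$ and $\eta$.
\end{proposition}

\begin{IEEEproof}
As in \cite{wal}, the first two moments of $z^{(k)}$ follow a block triangular affine recursion with diagonal blocks $P$ and $\cQ$. Both have spectral radius below one, so $\cE_k$ converges. Letting $\lambda\downarrow0$ in \eqref{eq:exact} gives its limit. The trace of $(\cL-\Phi)W=I$ reads $\tr MW=n$, which is $\sum_ip_iw_i=n$.

The truncation error in $w_i$ is $(K^Jw)_i=\ta_i^TX_J\ta_i$, where $X_J=(\cL^{-1}\Phi)^JW\succeq0$. The trace of $\cL X_{J+1}=\Phi X_J$ reads $2\tr MX_{J+1}=\tr MX_J$. Hence $\tr MX_J=n2^{-J}$, and so $X_J\preceq n2^{-J}M^{-1}$. The error is thus at most $n2^{1-J}\ell_i\le n2^{1-J}w_i$.
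\end{IEEEproof}

\begin{remark}
One cannot replace $w$ by a constant multiple of $\ell$. Let $e_j$ be the standard basis, and take the equiprobable unit rows $\gamma e_1\pm\delta e_j$, $2\le j\le n$, with $\gamma,\delta>0$. By symmetry $w_i=n$, so $W=(M^{-1}+nI)/2$. If the row $e_1$ is added with probability tending to zero, its ratio $w_i/\ell_i$ tends to $1+n\gamma^2$.
\end{remark}

\subsection{Matching Upper and Lower Bounds}

We now return to a deterministic iteration $k\ge1$. Set $\lambda=1/k$, compute $w$ from \eqref{eq:w}, and compute $\bar z$ and $r$ from \eqref{eq:ridge} with $z^{(0)}$ replaced by $0$. Define
\begin{equation}
R_k=\norm{S_kf}^2+\sum_ip_iw_ir_i^2 .
\label{eq:R}
\end{equation}

\begin{proposition}\label{prop:two}
For every $A$, $p$, $\eta$ and $k\ge1$,
\begin{equation}
\tfrac15R_k\le\nu_k\le\tfrac72R_k .
\label{eq:two}
\end{equation}
For every initial error $z^{(0)}$, the full MSE satisfies
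\begin{equation}
\tfrac1{29}(\cE^0_k+R_k)\le\max\{\cE_k,\cE_{2k}\}\le15\,(\cE_k^0+R_k).
\label{eq:full}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $\beta=\norm{S_kf}$ and $B=\sum_ip_iw_ir_i^2$. We first express $\nu_k$ through the Landweber residuals $\rho_{j,i}=\te_i-\ta_i^TS_jf$, which satisfy $\sum_ip_i\rho_{j,i}\ta_i=P^jf$. With $i=i_{j+1}$,
\[
\xi^{(j+1)}-S_{j+1}f=\Pp{i}(\xi^{(j)}-S_jf)+\rho_{j,i}\ta_i-P^jf .
\]
The covariances $C_j$ of $\xi^{(j)}$ thus obey $C_{j+1}=\cQ C_j+\sum_ip_i\rho_{j,i}^2\Pi_i-P^jff^TP^j$, with $C_0=0$. Solving this recursion and taking the trace, we get
\[
\nu_k=\beta^2+V-\sum_{j<k}f^TP^jY_{k-1-j}P^jf,\qquad
V=\sum_{j<k}\sum_ip_i\,d_i(k-1-j)\,\rho_{j,i}^2 .
\]
The subtracted sum lies in $[0,\beta^2]$, because $0\preceq Y_j\preceq I$ and $\sum_{j<k}P^{2j}\preceq S_k^2$. Jensen's inequality also gives $\nu_k\ge\beta^2$. Therefore
\begin{equation}
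\max\{\beta^2,V\}\le\nu_k\le\beta^2+V.
\label{eq:step1}
\end{equation}

Next, let $V_0$ be the sum $V$ with each $\rho_{j,i}$ replaced by $r_i$. Since $f=(\lambda+M)\bar z$, we have $\rho_{j,i}-r_i=\ta_i^T(P^j-\lambda S_j)\bar z$. The triangle inequality and $0\le d_i\le1$ give
\[
\big(\sqrt V-\sqrt{V_0}\big)^2\le\bar z^T\Big[\sum_{j<k}M(P^j-\lambda S_j)^2\Big]\bar z .
\]
Consider an eigenvalue $\mu$ of $M$, and let $q=1-\mu$ and $\omega=\sum_{j<k}q^j$. Then $(\lambda+\mu)\omega=\omega/k+1-q^k\ge1$. The corresponding eigenvalue of the bracket is at most
\[
\mu\sum_{j<k}(q^{2j}+\lambda^2\omega^2)\le\mu\omega+\mu\lambda\omega^2\le(\mu^2+2\lambda\mu)\omega^2\le(\lambda+\mu)^2\omega^2 .
\]
As $\beta=\norm{S_k(\lambda+M)\bar z}$, it follows that
\begin{equation}
\big|\sqrt V-\sqrt{V_0}\big|\le\beta .
\label{eq:step2}
\end{equation}

It remains to compare $V_0=\sum_ip_ir_i^2\sum_{j<k}d_i(j)$ with $B$. By \eqref{eq:Y}, $d_i(j)$ is nonincreasing in $j$. The weights in \eqref{eq:resolvent} lie in $[0,1]$ and sum to $k$, so $w_i\le\sum_{j<k}d_i(j)$. The first $k$ weights are decreasing and have mean $1-(1+1/k)^{-k}\ge1/2$, so Chebyshev's sum inequality gives $w_i\ge\frac12\sum_{j<k}d_i(j)$. Hence $B\le V_0\le2B$. With \eqref{eq:step1} and \eqref{eq:step2},
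\[
\nu_k\le\beta^2+(\beta+\sqrt{2B})^2\le(2+\sqrt2)R_k,\qquad
R_k\le\beta^2+(\sqrt V+\beta)^2\le5\nu_k .
\]
This proves \eqref{eq:two}.

For \eqref{eq:full}, write $z^{(2k)}=T'z^{(k)}+\xi'$, where $\norm{T'}\le1$ and $\xi'$ has the law of $\xi^{(k)}$. Recall also that $z^{(k)}=T_kz^{(0)}+\xi^{(k)}$. The triangle inequality in $L^2$ gives
\[
\big|\sqrt{\cE_{2k}}-\sqrt{\nu_k}\big|\le\sqrt{\cE_k},\qquad
\big|\sqrt{\cE_k}-\sqrt{\cE_k^0}\big|\le\sqrt{\nu_k}.
\]
Let $\cE=\max\{\cE_k,\cE_{2k}\}$. Then $\nu_k\le4\cE$, so $R_k\le20\cE$ and $\cE^0_k\le9\cE$. Conversely, $\sqrt{\cE}\le\sqrt{\cE_k^0}+2\sqrt{\nu_k}\le\sqrt{\cE_k^0}+\sqrt{14R_k}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

\begin{remark}
The bounds of \cite{needell,zf,bergou} have no such converse. Take the rows $e_1,e_1$ and two nearly parallel unit rows spanning the $(e_2,e_3)$ plane, with uniform sampling and $\eta=(1,-1,0,0)^T$. Then $\nu_k\le1$ for all $k$. The noise terms of those bounds are at least $2/s_{\min}^2$, which is arbitrarily large.
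\end{remark}

\section{Averaging over White Noise}
\label{sec:noise}

Let $\eta$ be independent of the algorithm and have mean zero, and let $\En$ denote the average over $\eta$. Since $\xi^{(k)}$ is linear in $\eta$,
\[
\En\cE_k=\cE^0_k+N_k,\qquad N_k=\En\nu_k .
\]
Averaging \eqref{eq:two} determines $N_k$ up to constants for any noise covariance. More can be said when the covariance is $\sigma^2I$ and $p_i=\norm{a_i}^2/\norm{A}_F^2$, as we assume in this section.

Put $c=\sigma^2/\norm{A}_F^2$. Then $p_i\En\te_i^{\,2}=c$ and $\En\te_if=c\,\ta_i$. By \eqref{eq:z}, the matrix $Z_k=\En\E\xi^{(k)}\xi^{(k)T}$ satisfies
\[
Z_{k+1}=\cQ Z_k+c\sum_i\Pi_i+c\sum_ip_i\big(\Pp{i}S_k\Pi_i+\Pi_iS_k\Pp{i}\big).
\]
The last term arises because a row carries the same noise each time it is drawn. Since $S_k$ commutes with $M$ and $S_{k+1}=I+PS_k$, this term equals
\[
2c(MS_k-\Phi S_k)=2c(S_{k+1}-\cQ S_k-I).
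\]
It can therefore be absorbed into the unknown:
\begin{equation}
Z_{k+1}-2cS_{k+1}=\cQ(Z_k-2cS_k)+c\sum_i\Pi_i-2cI .
\label{eq:tele}
\end{equation}

We compare $N_k$ with two simpler errors. Let $s_1,\dots,s_n$ be the singular values of $A$, and define
\[
F_k=c\sum_{j<k}\sum_id_i(j),\qquad
\Lambda_k=\sigma^2\sum_{j=1}^n\frac{u_j^2}{s_j^2},\qquad
u_j=1-\Big(1-\frac{s_j^2}{\norm{A}_F^2}\Big)^k .
\]
Here $F_k$ is the noise error that RKA would have if the noise were redrawn at every step. The quantity $\Lambda_k=c\tr MS_k^2=\En\norm{S_kf}^2$ is the noise error of the Landweber iteration.

The comparison uses an auxiliary trace inequality. It is a matrix analogue of the bound on the number of walks in a graph by a power sum of its degrees \cite{fiol}.

\begin{lemma}\label{lem:trace}
For all $k\ge0$, we have $\tr P^{2k}\le\tr Y_k\le\tr P^k$.
\end{lemma}

\begin{IEEEproof}
The lower bound and the cases $k\le1$ follow from \eqref{eq:Y}. For the rest we use the data processing inequality for the sandwiched R\'enyi divergence \cite{beigi,fl}, in the following form. Let $\Psi$ be completely positive and trace preserving, with $\Psi(P)=P\succ0$. Let $\alpha>1$ and $\theta=(\alpha-1)/(2\alpha)$. Then, in the Schatten norm,
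\[
\norm{P^{-\theta}\Psi(X)P^{-\theta}}_\alpha\le\norm{P^{-\theta}XP^{-\theta}}_\alpha\qquad\text{for all }X\succeq0 .
\]
The map $\Psi(X)=\cQ(P^{-1/2}XP^{-1/2})$ qualifies, because $\cQ$ is completely positive and self-adjoint, with $\cQ(I)=P$. Taking $X=P^{1/2}Y_jP^{1/2}$ gives
\begin{equation}
\norm{P^{-\theta}Y_{j+1}P^{-\theta}}_\alpha\le\norm{P^{1/(2\alpha)}Y_jP^{1/(2\alpha)}}_\alpha .
\label{eq:dpi}
\end{equation}
Fix $k\ge2$. For $1\le j\le k-1$, let $t_j$ be the right side of \eqref{eq:dpi} at $\alpha=\alpha_j=(k-1)/j$. Then $t_1=(\tr P^k)^{1/(k-1)}$ and $t_{k-1}=\tr PY_{k-1}=\tr Y_k$. For $j\le k-2$, we have $\alpha_j>1$ and
\[
\frac1{2\alpha_{j+1}}+\frac{\alpha_j-1}{2\alpha_j}=\frac{k}{2(k-1)},\qquad
\frac1{\alpha_{j+1}}=\frac1{\alpha_j}+\frac{2}{2(k-1)} .
\]
H\"older's inequality and \eqref{eq:dpi} then give $t_{j+1}\le\norm{P^{k/(2k-2)}}_{2k-2}^2\,t_j=t_1t_j$. Hence $\tr Y_k\le t_1^{k-1}=\tr P^k$.
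\end{IEEEproof}

\begin{proposition}\label{prop:avg}
For every $A$ and $k$, the averaged noise error is exactly
\begin{equation}
N_k=F_k+\frac{2\sigma^2}{\norm{A}_F^2}\sum_{j<k}\big(\tr P^j-\tr Y_j\big).
\label{eq:avg}
\end{equation}
Moreover,
\begin{equation}
\max\{F_k,\Lambda_k\}\le N_k\le F_k+\Lambda_k .
\label{eq:sandwich}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Solve \eqref{eq:tele} from $Z_0=S_0=0$ and use $\tr\cQ^j(X)=\tr Y_jX$. This gives \eqref{eq:avg}. The upper bound of Lemma~\ref{lem:trace} gives $N_k\ge F_k$, and Jensen's inequality gives $N_k\ge\Lambda_k$. For an eigenvalue $\mu$ of $M$, let $q=1-\mu$ and $u=1-q^k$. Since $1-q^2\le2\mu$,
\[
2\sum_{j<k}(q^j-q^{2j})\le\frac{2u}{\mu}-\frac{2u-u^2}{\mu}=\frac{u^2}{\mu}.
\]
Summing over $\mu=s_j^2/\norm{A}_F^2$ and using the lower bound of the lemma gives $N_k-F_k\le\Lambda_k$.
\end{IEEEproof}

Thus reusing the noise never helps, and it costs at most the Landweber error.

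Suppose now that the rows have unit norm, so that $p_i=1/m$. Then $\sum_id_i(j)=m\tr MY_j=m(\tr Y_j-\tr Y_{j+1})$, and so
\begin{equation}
F_k=\sigma^2(n-\tr Y_k).
\label{eq:fresh}
\end{equation}
By \eqref{eq:avg}, the noise error is then an exact function of the singular values and of the scalar noiseless errors $\tr Y_j=\E\norm{T_j}_F^2$. Eliminating the latter gives a closed form.

\begin{proposition}\label{prop:closed}
Let the rows of $A$ have unit norm, and define
\[
U_k=\sigma^2\sum_{j=1}^n\Big(2u_j-u_j^2+\frac{u_j^2}{s_j^2}\Big),\qquad u_j=1-\Big(1-\frac{s_j^2}{m}\Big)^k .
\]
\begin{enumerate}
\item For every $k\ge1$,
\begin{equation}
\frac{U_k}{2+\min\{k/m,\;m/k,\;1/2\}}\le N_k\le U_k .
\label{eq:closed}
\end{equation}
\item With $h_i=a_i^T(A^TA)^{-1}a_i$, there is a $\vartheta\in[1/2,1]$ such that
\begin{equation}
N_\infty=\sigma^2\Big[\sum_{j=1}^n\frac1{s_j^2}+n-\frac{n^2}{m}-\vartheta\sum_{i=1}^m\Big(h_i-\frac nm\Big)^2\Big].
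\label{eq:avgfloor}
\end{equation}
\item If a function $U$ of $\sigma,m,n,k$ and the singular values satisfies $U/C\le N_k\le U$ for all such $A$ and all $k$, with $C$ constant, then $C\ge2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) By \eqref{eq:fresh} and Lemma~\ref{lem:trace}, $\sigma^2\sum_ju_j\le F_k\le\sigma^2\sum_j(2u_j-u_j^2)$. Hence \eqref{eq:sandwich} gives $\sigma^2\sum_ju_j\le N_k\le U_k$.

For a second lower bound, write $\xi^{(k)}=\sum_i\eta_ib_i$, where the random vectors $b_i$ do not depend on $\eta$. The vector $b_i$ vanishes unless row $i$ has been drawn, which has probability $v=1-(1-1/m)^k$. By the Cauchy--Schwarz inequality, $\norm{\E b_i}^2\le v\,\E\norm{b_i}^2$. Summing over $i$ gives $\Lambda_k\le vN_k$.

Let $t=k/m$. From $1-q^k\ge k(1-q)q^k$ we get $u_j\ge ts_j^2(1-u_j)$. Therefore
\[
U_k=\sigma^2\sum_j\Big(u_j+u_j(1-u_j)+\frac{u_j^2}{s_j^2}\Big)\le N_k+\Big(1+\frac1t\Big)\Lambda_k\le\Big[1+\Big(1+\frac1t\Big)v\Big]N_k .
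\]
Since $v\le\min\{1,t\}$, we have $(1+1/t)v\le1+\min\{t,1/t\}$. It remains to show that $(1+1/t)v\le3/2$ when $t<2$. For $m=2$, the values at $k=1,2,3$ are $3/2$, $3/2$ and $35/24$. For $m\ge3$,
\[
1-v\ge(8/27)^t\ge e^{-4t/3}\ge\frac{2-t}{2+2t}.
\]
The last step holds because $\log\frac{2+2t}{2-t}$ vanishes at $0$ and has derivative $\frac1{1+t}+\frac1{2-t}\ge\frac43$. Thus $v\le3t/(2+2t)$, as required.

2) In \eqref{eq:floor} we have $\En\norm{M^{-1}f}^2=\sigma^2\sum_js_j^{-2}$, $\En r_i^2=\sigma^2(1-h_i)$ and $\ell=mh/2$. Hence
\[
N_\infty=\sigma^2\Big[\sum_js_j^{-2}+n-\tfrac12h^T(I-K)^{-1}h\Big].
\]
The matrix $\frac12(I-K)^{-1}$ is symmetric, has spectrum in $[1/2,1]$, and fixes constant vectors. Splitting $h$ into its mean $n/m$ and an orthogonal remainder gives \eqref{eq:avgfloor}.

3) Let $b$ be a positive integer and $m=2b(n-1)$. Let $A_1$ contain each of the rows $e_2,\dots,e_n$ once, with all other rows equal to $e_1$. Let $A_2$ contain $b$ copies of each row $\gamma e_1\pm\delta e_j$, $2\le j\le n$, where $\delta^2=1/(2b)$ and $\gamma^2=1-\delta^2$. Both have Gram matrix $\operatorname{diag}(m-n+1,1,\dots,1)$.

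For $A_1$, each coordinate of the error eventually equals a single noise entry, so $N_\infty=\sigma^2n$. For $A_2$, all leverage scores are equal, so \eqref{eq:avgfloor} gives $N_\infty\to\sigma^2(2n-1)$ as $b\to\infty$. Hence $C\ge2-1/n$ for every $n$.
\end{IEEEproof}

\begin{remark}
For unit rows, the averaged floor lies between one half of $\sigma^2(n+\sum_js_j^{-2})$ and that value, whereas \eqref{eq:zf} gives $\sigma^2m/s_{\min}^2$. Formula \eqref{eq:avgfloor} is more precise. We have $N_\infty\ge\sigma^2n$ and $\sum_i(h_i-n/m)^2\le n(\max_ih_i-n/m)$. Setting $\vartheta=3/4$ therefore has relative error at most $(\max_ih_i-n/m)/4$. This is below $25\%$ for every such matrix, and zero when the leverage scores are equal.
\end{remark}

\section{Numerical Evaluation}
\label{sec:eval}

The formulas of \cite{wal} are evaluated either by $k$ steps costing $O(mn^2)$ each, or by diagonalizing an $n^2\times n^2$ matrix. We can instead invert \eqref{eq:exact} by contour quadrature, a standard technique (see, \emph{e.g.}, \cite{wt}). Inequality \eqref{eq:half} makes every node cheap, regardless of conditioning. We allow arbitrary $p$ again. We count exact arithmetic operations, charge $O(n^3)$ for diagonalizing $M$, and regard Gauss--Legendre rules as tabulated.

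\begin{proposition}\label{prop:eval}
Let $D=\norm{z^{(0)}}^2+\sum_ip_i\te_i^{\,2}$. For $k\ge1$ and $0<\epsilon<1/2$, the MSE $\cE_k$ can be computed within $\epsilon D$ in $O(mn^2\log^3(kn/\epsilon))$ operations.
\end{proposition}

\begin{IEEEproof}
Let $J=\lceil C_0\log(kn/\epsilon)\rceil\geq 2$, with $C_0$ a large absolute constant. If $k<2J$, run the recursion of \cite{wal} directly. Assume from now on that $k\ge2J$.

Let $G(\lambda)$ be the right side of \eqref{eq:exact} divided by $\lambda$, continued as a rational function. By \eqref{eq:ridge} and \eqref{eq:resolvent}, its poles lie in $[-1,0]$. Suppose that $|\lambda|\le3$ and that $\lambda$ is at distance at least $1/(4k)$ from this interval. Since $\norm{f}^2\le D$, the same formulas give
\begin{equation}
\norm{\bar z}=O(k\sqrt D),\qquad\norm{W}_F\le4k\sqrt n,\qquad|G(\lambda)|=O(k^4\sqrt n\,D).
\label{eq:Gbound}
\end{equation}
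By Proposition~\ref{prop:exact} and Cauchy's formula,
\[
\cE_k=\frac1{2\pi\mathrm i}\oint(1+\lambda)^kG(\lambda)\,d\lambda
\]
on any contour winding once around $[-1,0]$. We use the two segments $\lambda(t)=(1-t\pm\mathrm it)/k$, $0\le t\le J$, and join their ends on the left by a circular arc centered at $-1$.

The radius of the arc is at least $1/2$, and its square is at most $1-(J-2)/k$. The arc stays at distance at least $J/k$ from $[-1,0]$. By \eqref{eq:Gbound} it contributes $O(e^{-J/2}k^4\sqrt n\,D)$, and we discard it.

The segments stay at distance at least $1/(\sqrt2k)$ from $[-1,0]$, and $|1+\lambda|\le1+1/k$ on them by convexity. So for complex $t$ within $1/4$ of $[0,J]$, the integrand is analytic, \eqref{eq:Gbound} applies, and $|1+\lambda|^k\le e^{3/2}$. Cut $[0,J]$ into panels of length $1/4$, and use the $J$-point Gauss rule on each. By Cauchy's estimates, the integrand is within $O(2^{-J}k^4\sqrt n\,D)$ of its Taylor polynomial of degree $J$ at the panel's midpoint. The rule integrates that polynomial exactly and has positive weights, and the segments have length $O(1)$. The quadrature error is thus of the same order, and there are $O(J^2)$ nodes.

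At each node $|\arg\lambda|\le3\pi/4$, so $|\lambda+s|\ge\max\{|\lambda|,s\}/\sqrt2$ for all $s\ge0$. Hence $\norm{(\lambda+\cL)^{-1}}\le2k$ and $\norm{\cL(\lambda+\cL)^{-1}}\le\sqrt2$. By \eqref{eq:half},
\[
\norm{\Phi^{1/2}(\lambda+\cL)^{-1}\Phi^{1/2}}\le\sqrt2\,\norm{\Phi^{1/2}\cL^{-1/2}}^2\le1/\sqrt2 .
\]
Run $2J$ steps of the iteration $X\mapsto(\lambda+\cL)^{-1}(I+\Phi X)$ from $X=0$. The result differs from $W$ by $((\lambda+\cL)^{-1}\Phi)^{2J}W$, whose Frobenius norm is $O(2^{-J}k^2\sqrt n)$. Using it in place of $W$, also in $w_i=\ta_i^TW\ta_i$, changes $G$ by $O(2^{-J}k^5\sqrt n\,D)$.

For large $C_0$ the total error is below $\epsilon D$. There are $O(J^3)$ steps in all, and each costs $O(mn^2)$ in an eigenbasis of $M$.
\end{IEEEproof}

\section{Conclusions}

We replaced the lifted MSE formula for RKA by an exact formula built from ridge regression and a uniformly well-conditioned system on the rows. It yields the noise error up to absolute constants on every instance and at every iteration, and it allows the MSE to be evaluated at a cost polylogarithmic in $k$. For white noise and normalized rows, the singular values determine the noise error within a factor of at most $5/2$. This factor tends to $2$ when $k\ll m$ or $k\gg m$, and no uniform factor below $2$ is possible. We have not determined whether $2$ is attainable when $k$ is comparable to $m$, and we have not optimized the constants in Proposition~\ref{prop:two}.

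\end{document}
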